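\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[colorlinks,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\nn}[1]{\lvert#1\rvert_n}
\newcommand{\clip}{\mathscr{T}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\op}{op}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[A short proof of state evolution for neural networks]{A short proof of state evolution for gradient descent on finite-width multi-layer neural networks}
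\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{gradient descent, Lindeberg method, neural networks, state evolution, universality}

\begin{abstract}
Han and Imaizumi established a non-asymptotic state evolution for gradient descent on neural networks of bounded width and depth, when the features are independent and sub-gaussian and the sample size is proportional to the dimension. We give a short, self-contained proof of their theorem under the same assumptions. The power of the dimension in our error bound does not depend on the number of iterations.

The proof never differentiates an iterate with respect to the data. We add a small noise with exponential tails to each matrix-vector product in an auxiliary iteration, and apply Lindeberg's replacement to the likelihood of the noisy products, which is explicit. This shows that passing from Gaussian to general features multiplies probabilities by at most $\exp(n^{3/5})$. For Gaussian features, a direct argument shows that state evolution fails with probability at most $\exp(-n^{2/3})$.
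\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Overview}
Let $L\geq2$ and $q\geq 1$. A network of depth $L$ and width $q$, with weights $W_1\in\R^{n\times q}$ and $W_2,\ldots,W_L\in\R^{q\times q}$, is the map
\[
f_{\bm W}(x)\equiv W_L^\top\sigma_{L-1}\big(W_{L-1}^\top\cdots\sigma_1(W_1^\top x)\big),\quad x\in\R^n.
\]
The data are the rows $X_k$ of a matrix $X\in\R^{m\times n}$ and the responses $Y_k=\varphi_\ast(\langle X_k,\mu_\ast\rangle)+\xi_k$. The network is trained by gradient descent:
\begin{equation}\label{eq:gd}
W_\alpha^{(s)}=W_\alpha^{(s-1)}-\eta_\alpha^{(s-1)}\nabla_{W_\alpha}\mathsf L(\bm W^{(s-1)}),\qquad
\mathsf L(\bm W)\equiv\frac1{2m}\sum_{k\in[m]}\norm{Y_ke_1-f_{\bm W}(X_k)}^2 .
\end{equation}
The main theorem of Han and Imaizumi \cite[Theorem 3.2]{HI25} describes these iterates when $m\asymp n$ and $q,L$ are bounded. The rows of $n^{1/2}W_1^{(s)}$ and of $XW_1^{(s)}$ are distributed, on average, like explicit functions of Gaussian vectors, and the deeper layers are close to deterministic matrices. The error is polynomially small in $n$. The entries of $X$ need be neither Gaussian nor identically distributed.

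The proof in \cite{HI25} has three layers.
\begin{enumerate}
\item[(T1)] Bao, Han and Xu \cite{BHX25} develop a leave-one-out theory of approximate message passing (AMP) for Gaussian matrices.
\item[(T2)] Han \cite{Han25} extends it to general first order methods and to non-Gaussian matrices. Universality comes from Lindeberg's method. This needs estimates for three derivatives of the iterates with respect to the matrix entries, which are obtained by a long recursive leave-$k$-out analysis.
\item[(T3)] Gradient descent is reduced to a matrix-variate version of (T2), through delocalization estimates and a comparison with a truncated state evolution.
\end{enumerate}

\medskip
\noindent\textbf{Question.} \emph{Can the theorem be proved without tracking how the iterates respond to individual entries of the data?}

\subsection{Our result}
We give such a proof. It replaces all of (T1)--(T3), and quotes only the textbook facts listed in Section \ref{sec:facts}. It also improves the rate: for the $\mathfrak r$-th moment of the error after $t$ iterations, the factor $n^{-1/c_t}$ of \cite{HI25} becomes $n^{-\mathfrak r/100}$ (Theorem \ref{thm:main}).

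\subsection{Proof techniques}
An iterative algorithm sees a matrix $M$ only through products $Mf_1,Mf_2,\ldots$, where each query $f_j$ is computed from the earlier answers. Suppose the answers are made noisy, $y_j=Mf_j+\epsilon\zeta_j$. In the density of $y=(y_j)$ at a fixed point, \emph{the queries are constants}, because they are functions of $y$. Each entry of $M$ thus appears explicitly in a bounded number of factors, however complicated the algorithm is. If the queries are bounded and the logarithm of the noise density has bounded derivatives, then replacing one entry by a Gaussian changes the averaged density by a factor $1+\mathcal O(\epsilon^{-3}n^{-3/2})$. All replacements together cost a factor $\exp(\mathcal O(\epsilon^{-3}n^{1/2}))$. This is Lemma \ref{lem:swap}, and it is our only tool for universality.

For a Gaussian matrix, we prove state evolution with a failure probability small enough to absorb this factor. The inputs are Gaussian conditioning, a uniform law of large numbers and Gaussian integration by parts. No covariance matrix is inverted, so degenerate state evolutions need no separate treatment.

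The outcome is a bounded approximate solution of the gradient descent recursion with the right empirical distribution. A deterministic induction then shows that the true iterates stay close to it.

\subsection{Further related literature}

\subsubsection{Other proofs of universality}
For AMP, universality was proved by the moment method in \cite{BLM15} and by interpolation and derivative bounds in \cite{CL21}. Recently, Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ26} gave a direct proof for general first order methods by the dynamical cavity method. Their key step is a moment bound for derivatives of all orders of the iterates. Their theorem is asymptotic and assumes i.i.d.\ entries and Lipschitz updates, so it does not contain the theorem of \cite{HI25}. The argument below needs neither derivative bounds of this kind nor a combinatorial expansion.

\subsubsection{Origins of the ideas used here}
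The closest precedent is the work of Dembo, Lubetzky and Zeitouni \cite{DLZ21} on asymmetric Langevin spin glass dynamics. They use Lindeberg's method to bound a ratio of averaged path densities by $e^{o(n)}$, and so transfer exponential estimates from the Gaussian case. They also control large coordinates by switching off rows of the matrix. We use both ideas. In their setting the noise is Brownian and belongs to the model, the density factorizes over rows, and the bound on the ratio is random and needs its own analysis. Our contribution is to insert a polynomially small noise into a noiseless algorithm, and to choose its law so that the bound is deterministic and holds one entry at a time. This choice is modeled on the Laplace mechanism of differential privacy \cite{DMNS06}.

Gaussian conditioning is due to Bolthausen \cite{Bol14} and Bayati and Montanari \cite{BM11}. Lemma \ref{lem:goe} is a known form of it; see Li and Wei \cite{LW22}, who also combine it with concentration uniform in the coefficients, and Reeves \cite{Ree25}. Rewriting a first order method as AMP goes back to \cite{CMW20}, and the embedding into a symmetric matrix to \cite{JM13}. The one-sided Lipschitz estimate in Lemma \ref{lem:apriori} is of the kind used in \cite{HI25}. We prove everything that we use from these sources.

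\subsection{Organization}
Sections \ref{sec:grad} and \ref{sec:main} set up the recursion and state the theorem. Section \ref{sec:sketch} states the proposition on which the proof rests. Section \ref{sec:prelim} contains four lemmas, Section \ref{sec:aux} proves the proposition, and Section \ref{sec:proof} proves the theorem. General notation is listed in Appendix \ref{sec:notation}.

\section{Preliminaries: Gradient mappings}\label{sec:grad}

Fix $k\in[m]$, $u,w\in\R^q$ and $q\times q$ matrices $V=(V_2,\ldots,V_L)$. The forward and backward passes for the $k$-th sample are
\begin{align*}
h_1&\equiv u, & h_{\alpha+1}&\equiv V_{\alpha+1}^\top\sigma_\alpha(h_\alpha),\\
p_L&\equiv h_L-(\varphi_\ast(w_1)+\xi_k)e_1, & p_\alpha&\equiv\sigma_\alpha'(h_\alpha)\odot(V_{\alpha+1}p_{\alpha+1}),
\end{align*}
where $\alpha\in[1:L-1]$. Put\footnote{In \cite{HI25}, $p_L$ is called $\mathscr R$ and $p_\alpha$ is called $\mathfrak T_\alpha$ for $\alpha\geq 2$. There $\varphi_\ast$ is written as acting on every coordinate of $w=(w_1,0,\ldots,0)$. We let it act on the first only, which is the reading under which $\mathscr R$ is the residual of the loss \eqref{eq:gd}, as used there. The two readings give the same theorem when $\varphi_\ast(0)=0$.}
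\[
\mathfrak S_k(u,w,V)\equiv p_1,\qquad \mathfrak M_{\alpha;k}(u,w,V)\equiv\sigma_{\alpha-1}(h_{\alpha-1})\,p_\alpha^\top,\quad\alpha\in[2:L].
\]
Let $\phi\equiv m/n$, $A\equiv n^{-1/2}X$ and $v^{(-1)}\equiv n^{1/2}\mu_\ast e_1^\top$. For $s\geq0$ let
\[
v^{(s)}\equiv n^{1/2}W_1^{(s)}\in\R^{n\times q},\qquad u^{(s)}\equiv Av^{(s-1)}\in\R^{m\times q}.
\]
Thus $u^{(0)}=X\mu_\ast e_1^\top$ and $u^{(s)}=XW_1^{(s-1)}$ for $s\geq1$. By the chain rule, \eqref{eq:gd} reads
\begin{equation}\label{eq:rec}
\begin{aligned}
g^{(s)}_k&\equiv\phi^{-1}\eta_1^{(s-1)}\mathfrak S_k\big(u_k^{(s)},u_k^{(0)},W_{[2:L]}^{(s-1)}\big),\quad k\in[m],\\
v^{(s)}&=v^{(s-1)}-A^\top g^{(s)},\\
W_\alpha^{(s)}&=W_\alpha^{(s-1)}-\frac{\eta_\alpha^{(s-1)}}m\sum_{k\in[m]}\mathfrak M_{\alpha;k}\big(u_k^{(s)},u_k^{(0)},W_{[2:L]}^{(s-1)}\big),\quad\alpha\in[2:L].
\end{aligned}
\end{equation}

\section{Precise gradient descent training dynamics}\label{sec:main}

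\subsection{Assumptions and some further notation}
The triple $(\mu_\ast,\bm W^{(0)},\xi)$ is independent of $X$. We condition on it throughout, so our $\E$ is the $\E^{(0)}$ of \cite{HI25}. The assumptions are those of that paper.

\begin{assumption}\label{assump}
There are $K,\Lambda\geq2$ and $r_0\geq0$ such that:
\begin{enumerate}
\item[(A1)] $1/K\leq\phi\leq K$.
\item[(A2)] The $X_{k\ell}$ are independent, $\E X_{k\ell}=0$, $\E X_{k\ell}^2=1$ and $\norm{X_{k\ell}}_{\psi_2}\leq K$.
\item[(A3)] $0<\eta_\alpha^{(s)}\leq\Lambda$ for all $\alpha$ and $s$.
\item[(A4)] $\sigma_\alpha\in C^4(\R)$, and $\abs{\sigma_\alpha(0)}+\norm{\sigma_\alpha^{(p)}}_\infty\leq\Lambda$ for all $\alpha$ and $p\in[4]$.
\item[(A5)] $\varphi_\ast\in C^3(\R)$, and $\abs{\varphi_\ast^{(p)}(x)}\leq\Lambda(1+\abs x)^{r_0}$ for all $x$ and $p\in[0:3]$.
\end{enumerate}
\end{assumption}

The size of the signal, noise and initialization is measured by
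\[
\varkappa_\ast\equiv1+\norm{n^{1/2}\mu_\ast}_\infty+\norm\xi_\infty+\norm{n^{1/2}W_1^{(0)}}_\infty+\max_{\alpha\in[2:L]}\norm{W_\alpha^{(0)}}_{\op}.
\]

\subsection{State evolution}
The following is \cite[Definition 3.1]{HI25}, written row by row, with $\tau_{s,0}$ in place of $\delta_s$. The letters $\mathfrak u^{(s)},\mathfrak v^{(s)}$ denote variables in $\R^q$, and $\mathfrak U=(\mathfrak U^{(s)})_{s\geq0}$, $\mathfrak V=(\mathfrak V^{(s)})_{s\geq1}$ are centered Gaussian sequences in $\R^q$.

\begin{definition}\label{def:se}
Start from $V^{(0)}\equiv W^{(0)}_{[2:L]}$, $D_{-1}\equiv v^{(-1)}$, $D_0\equiv v^{(0)}$, $\Theta_k^{(0)}(\mathfrak u)\equiv\mathfrak u^{(0)}$ and $\mathfrak U^{(0)}\sim\mathcal N(0,\norm{\mu_\ast}^2e_1e_1^\top)$. For $s=1,2,\ldots$, define the following.
\begin{enumerate}
\item[(S1)] For $k\in[m]$, the functions of $\mathfrak u^{(0)},\ldots,\mathfrak u^{(s)}$
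\[
\Theta_k^{(s)}\equiv\mathfrak u^{(s)}-\sum_{r=1}^{s-1}\rho_{s-1,r}\Upsilon_k^{(r)},\qquad
\Upsilon_k^{(s)}\equiv\phi^{-1}\eta_1^{(s-1)}\mathfrak S_k\big(\Theta_k^{(s)},\mathfrak u^{(0)},V^{(s-1)}\big).
\]
\item[(S2)] For $r\in[0:s]$,
\[
\cov(\mathfrak U^{(s)},\mathfrak U^{(r)})\equiv\sum_{a=1}^{s-1}\sum_{a'=1}^{r-1}\rho_{s-1,a}\Sigma_{a,a'}\rho_{r-1,a'}^\top+\frac1nD_{s-1}^\top D_{r-1}.
\]
\item[(S3)] The $q\times q$ matrices
\begin{align*}
\tau_{s,r}&\equiv-\frac1n\sum_{k\in[m]}\E\nabla_{\mathfrak u^{(r)}}\Upsilon_k^{(s)}(\mathfrak U),&&r\in[0:s],\\
\rho_{s,r}&\equiv I_q\bm1_{r=s}+\sum_{a=r+1}^s(\tau_{s,a}+I_q\bm1_{a=s})\rho_{a-1,r},&&r\in[1:s],\\
\cov(\mathfrak V^{(s)},\mathfrak V^{(r)})\equiv\Sigma_{s,r}&\equiv\Sigma_{r,s}^\top\equiv\frac1n\sum_{k\in[m]}\E\Upsilon_k^{(s)}(\mathfrak U)\Upsilon_k^{(r)}(\mathfrak U)^\top,&&r\in[1:s].
\end{align*}
\item[(S4)] $D_s\equiv D_{s-1}+\sum_{r=0}^sD_{r-1}\tau_{s,r}^\top\in\R^{n\times q}$.
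\item[(S5)] For $\alpha\in[2:L]$,
\[
V_\alpha^{(s)}\equiv V_\alpha^{(s-1)}-\frac{\eta_\alpha^{(s-1)}}m\sum_{k\in[m]}\E\mathfrak M_{\alpha;k}\big(\Theta_k^{(s)}(\mathfrak U),\mathfrak U^{(0)},V^{(s-1)}\big).
\]
\end{enumerate}
Finally, $\Delta_\ell^{(s)}(\mathfrak v)\equiv\sum_{r=1}^s\rho_{s,r}\mathfrak v^{(r)}+(D_s)_\ell$ for $s\geq-1$ and $\ell\in[n]$.
\end{definition}

Comparing constant terms and the coefficients of each $\mathfrak v^{(r)}$, we see that the recursions for $D$ and $\rho$ amount to
\begin{equation}\label{eq:Delta}
\Delta_\ell^{(s)}=\Delta_\ell^{(s-1)}+\mathfrak v^{(s)}+\sum_{r=0}^s\tau_{s,r}\Delta_\ell^{(r-1)},\quad s\geq1.
\end{equation}
Likewise, (S2) says that
\begin{equation}\label{eq:covU}
\cov(\mathfrak U^{(s)},\mathfrak U^{(r)})=\frac1n\sum_{\ell\in[n]}\E\Delta_\ell^{(s-1)}(\mathfrak V)\Delta_\ell^{(r-1)}(\mathfrak V)^\top .
\end{equation}
In particular both covariances are Gram matrices, so $\mathfrak U$ and $\mathfrak V$ exist.

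\subsection{Distributional characterization}
Let $U^{(s)}\equiv XW_1^{(s)}+\sum_{r=1}^sg^{(r)}\rho_{s,r}^\top$ be the debiased statistic of \cite{HI25}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{assump} hold and let $t\geq1$. Let $\psi_k:\R^{1+2qt}\to\R$, $k\in[m]$, and $\chi_\ell:\R^{q(t+1)}\to\R$, $\ell\in[n]$, be $\Lambda$-pseudo-Lipschitz of order $2$. Put
\begin{align*}
\mathscr E\equiv{}&\bigg|\frac1m\sum_{k\in[m]}\Big[\psi_k\Big((X\mu_\ast)_k,\big\{(XW_1^{(s-1)})_k,U_k^{(s-1)}\big\}_{s\in[1:t]}\Big)\\
&\hspace{8em}-\E\psi_k\Big(\mathfrak U_1^{(0)},\big\{\Theta_k^{(s)}(\mathfrak U),\mathfrak U^{(s)}\big\}_{s\in[1:t]}\Big)\Big]\bigg|\\
&+\bigg|\frac1n\sum_{\ell\in[n]}\Big[\chi_\ell\Big(\big\{n^{1/2}(W_1^{(s)})_\ell\big\}_{s\in[0:t]}\Big)-\E\chi_\ell\Big(\big\{\Delta_\ell^{(s)}(\mathfrak V)\big\}_{s\in[0:t]}\Big)\Big]\bigg|\\
&+\max_{\alpha\in[2:L]}\max_{s\in[1:t]}\norm{W_\alpha^{(s)}-V_\alpha^{(s)}}_\infty .
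\end{align*}
For every $\mathfrak r\geq1$ there is $c_t=c_t(t,q,L,\mathfrak r,r_0)$ such that
\[
\E\mathscr E^{\mathfrak r}\leq(K\Lambda\varkappa_\ast)^{c_t}\cdot n^{-\mathfrak r/100}.
\]
\end{theorem}

\begin{remark}
The sum of the $\mathfrak r$-th powers of the three terms is at most $\mathscr E^{\mathfrak r}$. Taking $c_t\geq100$ therefore gives \cite[Theorem 3.2]{HI25}. We have not optimized the number $100$. The entrywise results of \cite{Han25} are not part of that theorem, and we neither use nor recover them.
\end{remark}

\section{Proof sketch of Theorem \ref{thm:main}}\label{sec:sketch}

\subsection{Conventions}
From now on Assumption \ref{assump} is in force, and
\[
R\equiv K\Lambda\varkappa_\ast\log(en),\qquad\epsilon\equiv n^{-1/40},\qquad N\equiv m+n,\qquad\nn a\equiv n^{-1/2}\norm a .
\]
The letter $c$ denotes constants that depend only on $(t,q,L,\mathfrak r,r_0)$ and may change between occurrences. We write $a\prec b$ if $\norm a\leq R^cb$. Since $R\geq4$, this absorbs constant factors. An event holds \emph{with high probability} if its complement has probability $\prec n^{-\mathfrak r}$. We call $n$ \emph{large} if $n\geq R^{c_\ast}$. The constant $c_\ast=c_\ast(t,q,L,\mathfrak r,r_0)$ is chosen last, so that finitely many inequalities of the form $R^c\leq n^a$, with $a>0$ fixed, hold for large $n$.

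Let $F$ be a map between Euclidean spaces of dimension at most $c$.
\begin{itemize}
\item $F$ is \emph{regular} if $F(0)\prec1$ and $F(z)-F(z')\prec(1+\norm z+\norm{z'})^c\norm{z-z'}$.
\item $F$ is \emph{tame} if it is $C^3$ and its derivatives of orders $0$ to $3$ are $\prec(1+\norm z)^c$.
\end{itemize}
For a family of maps the constants must be uniform. Tame maps are regular, and both classes are closed under sums, products and compositions.

\subsection{Approximate solutions with Gaussian statistics}
A GOE matrix is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. Let $H_1,H_2$ be GOE matrices of sizes $m$ and $n$, independent of each other and of $X$. Put
\begin{equation}\label{eq:H}
H\equiv\begin{pmatrix}H_1&X\\X^\top&H_2\end{pmatrix},\qquad M\equiv n^{-1/2}H .
\end{equation}
If $X$ is Gaussian, then $H$ is itself a GOE matrix.

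Let $d\leq c$. For $j\in[d]$ and $x\in[N]$, let $F_{j,x}:\R^d\to\R$ be tame and depend only on the first $j-1$ coordinates. Suppose that $\mathfrak Z\sim\mathcal N(0,\Gamma)$ in $\R^d$ satisfies
\begin{equation}\label{eq:Gamma}
\Gamma_{ij}=\frac1n\sum_{x\in[N]}\E F_{i,x}(\mathfrak Z)F_{j,x}(\mathfrak Z),\qquad\Gamma\prec1,
\end{equation}
and put $b_{ji}\equiv n^{-1}\sum_x\E\partial_iF_{j,x}(\mathfrak Z)\prec1$. For $Z\in\R^{N\times d}$ with rows $Z_x$ and columns $z_j$, write $F_j(Z)\equiv(F_{j,x}(Z_x))_{x\in[N]}$.

\begin{proposition}\label{prop:main}
Fix at most $c$ regular families $(\Psi_x:\R^d\to\R)_{x\in[N]}$, and let $n$ be large. With high probability there exists $Z\in\R^{N\times d}$ such that
\begin{enumerate}
\item[(a)] $\norm Z_\infty\prec1$;
\item[(b)] $n^{-1}\sum_x\big(\Psi_x(Z_x)-\E\Psi_x(\mathfrak Z)\big)\prec\epsilon^{1/2}$ for each of the families;
\item[(c)] $\nn{MF_j(Z)-z_j-\sum_{i<j}b_{ji}F_i(Z)}\prec\epsilon$ for all $j\in[d]$.
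\end{enumerate}
\end{proposition}

We will take the $F_j$ to be the coordinates of $\Delta^{(s)}$ and $-\Upsilon^{(s)}$. Then (b) and (c) say that the state evolution, evaluated on the rows of $Z$, approximately solves \eqref{eq:rec}. By (a) this approximate solution is bounded, and that is enough to compare it with the exact one.

\section{Proof preliminaries}\label{sec:prelim}

\subsection{Standard facts}\label{sec:facts}
Below, $c_0$ denotes universal constants.
\begin{enumerate}
\item[(F1)] A sum of $N$ independent variables, each with values in an interval of length $a$, deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/(Na^2)}$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $s$ with probability at most $e^{-s^2/2}$. See \cite[Theorems 2.8 and 5.6]{BLM13}.
\item[(F2)] If an $m\times n$ matrix $X$ satisfies (A2), then $\norm{\langle X_k,\mu\rangle}_{\psi_2}\leq c_0K\norm\mu$ for fixed $\mu$, and $\Prob(\norm X_{\op}>c_0K(\sqrt m+\sqrt n+s))\leq2e^{-s^2}$. See \cite[Proposition 2.6.1 and Theorem 4.4.5]{Ver18}.
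\item[(F3)] Let $\Pi\in C^2(\R^d)$ have polynomially bounded derivatives of orders $0$ to $2$, and let $\mathsf Z\sim\mathcal N(0,I_d)$. Then $\E\mathsf Z\Pi(\mathsf Z)=\E\nabla\Pi(\mathsf Z)$. For positive semidefinite $\Gamma_0,\Gamma_1$ and $\Gamma_s\equiv(1-s)\Gamma_0+s\Gamma_1$,
\[
\E\Pi(\Gamma_1^{1/2}\mathsf Z)-\E\Pi(\Gamma_0^{1/2}\mathsf Z)=\frac12\sum_{i,j}(\Gamma_1-\Gamma_0)_{ij}\int_0^1\E(\partial_i\partial_j\Pi)(\Gamma_s^{1/2}\mathsf Z)\,\mathrm ds.
\]
See \cite[Section 7.2.1]{Ver18}.
\item[(F4)] For such matrices, $\norm{\Gamma_1^{1/2}-\Gamma_0^{1/2}}_{\op}\leq\norm{\Gamma_1-\Gamma_0}_{\op}^{1/2}$. See \cite[Theorem X.1.1]{Bha97}.
\end{enumerate}
A GOE matrix has the law of $(G+G^\top)/\sqrt2$ with $G$ standard Gaussian, and $\norm{\mu_\ast}\leq\varkappa_\ast$. So (F2) and a union bound show that $\hat R\equiv R(1+\norm M_{\op}+\norm{X\mu_\ast}_\infty)$ satisfies
\begin{equation}\label{eq:Rhat}
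\hat R\prec1\ \text{with high probability},\qquad\E\hat R^c\prec1\ \text{for each fixed }c.
\end{equation}
Note also that $\norm A_{\op}\leq\norm M_{\op}$.

\subsection{Lindeberg's replacement for the likelihood}
Let $\zeta_1,\ldots,\zeta_d\in\R^N$ be independent of everything else, with i.i.d.\ entries of density $\mathsf p(s)\equiv1/(\pi\cosh s)$. The first three derivatives of $\log\mathsf p$ are bounded by $1$ in absolute value. Since $\mathsf p(s)\leq(2/\pi)e^{-\abs s}$, we have $\E\zeta_{j,x}^2\leq3$ and $\Prob(\abs{\zeta_{j,x}}>s)\leq2e^{-s}$.

Let $f_j:\R^{N\times(j-1)}\to[-B,B]^N$, $j\in[d]$, be any measurable maps. The \emph{transcript} $y(H)=(y_1,\ldots,y_d)$ of a symmetric matrix $H$ is defined by
\begin{equation}\label{eq:transcript}
y_j\equiv n^{-1/2}Hf_j(y_1,\ldots,y_{j-1})+\epsilon\zeta_j .
\end{equation}

\begin{lemma}\label{lem:swap}
Let $H,H'$ be symmetric $N\times N$ matrices whose entries on and above the diagonal are independent and centered, with $\psi_2$-norm at most $2K$. Suppose that the laws of these entries differ in at most $\nu$ positions. Put $p=3$ if all corresponding variances agree, and $p=2$ otherwise. If $\lambda\equiv2dB/(\epsilon\sqrt n)$ satisfies $K\lambda\leq1/c_0$, then for every Borel set $S$,
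\[
\Prob(y(H)\in S)\leq\exp\big(c_0\nu(K\lambda)^p\big)\cdot\Prob(y(H')\in S).
\]
\end{lemma}

\begin{proof}
Given $H$, the transcript has density
\[
\mathcal L=\prod_{j\in[d]}\prod_{x\in[N]}\frac1\epsilon\,\mathsf p\bigg(\frac{y_{j,x}-n^{-1/2}\big(Hf_j(y_1,\ldots,y_{j-1})\big)_x}\epsilon\bigg).
\]
Fix $y$ and all entries of $H$ except $h=H_{xx'}=H_{x'x}$. At most $2d$ factors involve $h$. In each of them the argument of $\mathsf p$ is affine in $h$, with slope at most $B/(\epsilon\sqrt n)$ in absolute value. Hence $\abs{(\log\mathcal L)^{(i)}(h)}\leq\lambda^i$ for $i=1,2,3$, which gives
\[
\abs{\mathcal L''(0)}\leq2\lambda^2\mathcal L(0),\qquad\abs{\mathcal L'''(h)}\leq5\lambda^3\mathcal L(h)\leq5\lambda^3e^{\lambda\abs h}\mathcal L(0).
\]
If $h$ is centered and $\norm h_{\psi_2}\leq2K$, then $\E\abs h^3e^{\lambda\abs h}=\mathcal O(K^3)$, and Taylor's formula yields
\[
\frac{\E\mathcal L(h)}{\mathcal L(0)}=1+\frac{\mathcal L''(0)}{2\mathcal L(0)}\E h^2+\mathcal O\big((K\lambda)^3\big)=1+\mathcal O\big((K\lambda)^2\big).
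\]
This is at least $1/2$ if $c_0$ is large enough. Therefore $\E\mathcal L(H_{xx'})\leq(1+c_0(K\lambda)^p)\E\mathcal L(H'_{xx'})$, uniformly in $y$ and in the other entries. Replace the $\nu$ entries one at a time, and integrate over $y\in S$.
\end{proof}

\subsection{Two Gaussian lemmas}

\begin{lemma}\label{lem:goe}
Let $H$ be an $N\times N$ GOE matrix. Let $E=(\omega_1,\ldots,\omega_d)$ have orthonormal columns, where each $\omega_j$ is a measurable function of $H\omega_1,\ldots,H\omega_{j-1}$. On an enlarged probability space,
\[
HE=G+EG^\top E+EJ,
\]
where $G\in\R^{N\times d}$ has i.i.d.\ $\mathcal N(0,1)$ entries, and each entry of $J\in\R^{d\times d}$ is centered Gaussian with variance at most $6$.
\end{lemma}

\begin{proof}
Let $\mathcal F_j$ be generated by $H\omega_1,\ldots,H\omega_j$, and let $Q_j$ be the projection onto $\{\omega_1,\ldots,\omega_j\}^\perp$. We claim that, given $\mathcal F_j$, the matrix $Q_jHQ_j$ is a GOE matrix on the range of $Q_j$. This is clear for $j=0$. Assume it for $j-1$. By orthogonal invariance, given $\mathcal F_{j-1}$,
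\[
\omega_j^\top H\omega_j,\qquad Q_jH\omega_j,\qquad Q_jHQ_j
\]
are independent, with laws $\mathcal N(0,2)$, $\mathcal N(0,Q_j)$ and GOE. The first two generate $\mathcal F_j$ together with $\mathcal F_{j-1}$, because $\omega_i^\top H\omega_j=\omega_j^\top H\omega_i$ is $\mathcal F_{j-1}$-measurable for $i<j$. This proves the claim.

Take new independent $\mathcal N(0,1)$ variables $\gamma_{ij}$, $i\leq j$, and let $G$ have columns $\mathsf g_j\equiv Q_jH\omega_j+\sum_{i\leq j}\gamma_{ij}\omega_i$. Given $\mathcal F_{j-1}$ and the earlier columns, $\mathsf g_j\sim\mathcal N(0,I_N)$. So $G$ is standard Gaussian. Moreover $\mathsf g_i^\top\omega_j$ equals $\omega_i^\top H\omega_j$ for $i<j$, and $\gamma_{ji}$ for $i\geq j$. Substituting in $H\omega_j=Q_jH\omega_j+\sum_{i\leq j}(\omega_i^\top H\omega_j)\omega_i$ gives the identity, with $J_{jj}=\omega_j^\top H\omega_j-2\gamma_{jj}$ and $J_{ij}=J_{ji}=-\gamma_{ij}$ for $i<j$.
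\end{proof}

Write $\clip_a$ for entrywise clipping to $[-a,a]$.

\begin{lemma}\label{lem:lln}
Let $G\in\R^{N\times d}$ be standard Gaussian and $\bar G\equiv\clip_R(G)$. Let $(\Phi_x)_{x\in[N]}$ be a regular family of real functions on $\R^d\times\R^{d\times d}$, and let $B'\prec1$. If $n$ is large, then with probability at least $1-\exp(-n^{3/4})$,
\[
\nn{G-\bar G}\leq\epsilon,\qquad\sup_{\norm C\leq B'}\bigg|\frac1n\sum_{x\in[N]}\big(\Phi_x(\bar G_x,C)-\E\Phi_x(\mathsf Z,C)\big)\bigg|\leq\epsilon .
\]
\end{lemma}

\begin{proof}
We have $\E\norm{G_x-\bar G_x}^2\leq de^{-R^2/2}\leq dn^{-8}$. So the $1$-Lipschitz function $\norm{G-\bar G}$ of $G$ has mean at most $1$. Since $n\epsilon^2=n^{19/20}$, the first bound follows from (F1).

For fixed $C$, the variables $\Phi_x(\bar G_x,C)$ are independent and $\prec1$. By Cauchy--Schwarz, their means are within $R^c/n$ of $\E\Phi_x(\mathsf Z,C)$. By (F1), the average in the lemma exceeds $\epsilon/2$ in absolute value with probability at most $2\exp(-n\epsilon^2/R^c)$. This average is $R^c$-Lipschitz in $C$. A union bound over a $1/n$-net with at most $(R^cn)^{d^2}$ points finishes the proof.
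\end{proof}

\subsection{Apriori and stability estimates}

\begin{lemma}\label{lem:apriori}
The following hold uniformly in $k$, $\ell$ and $\alpha$.
\begin{enumerate}
\item $\mathfrak S_k$ and $\mathfrak M_{\alpha;k}$ are tame, and
\[
\norm{\mathfrak S_k(u,w,V)}+\norm{\mathfrak M_{\alpha;k}(u,w,V)}^{1/2}\prec(1+\norm w+\norm V)^c(1+\norm u).
\]
\item Let $\theta=(u,w,V)$ with $w,V\prec1$ and $u$ arbitrary, and let $\bar\theta\prec1$. Then
\[
\mathfrak S_k(\theta)-\mathfrak S_k(\bar\theta)\prec\norm{\theta-\bar\theta},\qquad\mathfrak M_{\alpha;k}(\theta)-\mathfrak M_{\alpha;k}(\bar\theta)\prec\norm{\theta-\bar\theta}+\norm{\theta-\bar\theta}^2 .
\]
\item For $s\leq t$, the maps $\Theta_k^{(s)},\Upsilon_k^{(s)},\Delta_\ell^{(s)}$ are tame, and all entries of the matrices in (S2)--(S5) are $\prec1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By (A4)--(A5), the functions $\sigma_\alpha$, $\sigma_\alpha'$ and $\varphi_\ast$ are tame. Hence so are all $h_\alpha$ and $p_\alpha$. Since $\abs{\sigma_\alpha(x)}\leq\Lambda(1+\abs x)$ and $\abs{\sigma_\alpha'}\leq\Lambda$, the two passes give $h_\alpha,p_\alpha\prec(1+\norm w+\norm V)^c(1+\norm u)$.

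(2) If $\norm{\theta-\bar\theta}\leq1$, use tameness. Otherwise $1+\norm u\prec\norm{\theta-\bar\theta}$, and we bound the two terms of each difference separately by (1).

(3) Induct on $s$. The initial data have entries $\prec1$. If the claim holds before step $s$, then the maps in (S1) are tame by (1), and the covariances in (S2) are $\prec1$. So the Gaussian expectations in (S3) and (S5) are $\prec1$. Each entry of $\rho_{s,r}$ and $D_s$ is a sum of at most $c$ products of entries already bounded. Finally, $\Delta_\ell^{(s)}$ is affine with these coefficients.
\end{proof}

\section{Controls for the auxiliary iterates: Proof of Proposition \ref{prop:main}}\label{sec:aux}

Throughout this section $n$ is large. Put $B_0\equiv R\sqrt{d(1+\norm\Gamma)}\prec1$ and $T\equiv\epsilon^{-2}\geq2B_0$. Define $\tilde Z=(\tilde z_1,\ldots,\tilde z_d)$ column by column through
\begin{equation}\label{eq:aux}
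f_j\equiv F_j\big(\clip_{B_0}(\tilde Z)\big),\qquad y_j\equiv Mf_j+\epsilon\zeta_j,\qquad\tilde z_j\equiv y_j-\sum_{i<j}b_{ji}f_i .
\end{equation}
Here $f_j$ is a fixed continuous function of $y_1,\ldots,y_{j-1}$, with $\norm{f_j}_\infty\leq B$ for some $B\prec1$. So $y$ is a transcript in the sense of \eqref{eq:transcript}, and $\tilde Z=\tilde Z(y)$ is a continuous function of it.

For real numbers with $\abs z\leq B_0$ we have $\abs{\clip_{B_0}(\tilde z)-z}\leq\abs{\clip_T(\tilde z-z)}$. Hence, if the first $j-1$ columns of $Z$ have entries in $[-B_0,B_0]$,
\begin{equation}\label{eq:lip}
\nn{f_j-F_j(Z)}\prec\sum_{i<j}\nn{\clip_T(\tilde z_i-z_i)} .
\end{equation}
We measure errors in this clipped form at first. The reason is that a single noise variable has size $\sqrt n$ with probability about $e^{-\sqrt n}$, which is too large to survive Lemma \ref{lem:swap}.

\subsection{Gaussian features}

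\begin{lemma}\label{lem:gauss}
Suppose $H$ is a GOE matrix. With probability at least $1-\exp(-n^{2/3})$, there exists $Z$ satisfying
\begin{equation}\label{eq:good}
\norm Z_\infty\leq B_0,\qquad\text{Proposition \ref{prop:main}(b)},\qquad\nn{\clip_T(\tilde Z-Z)}\prec\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
(\textbf{Step 1}). We construct $Z$. Apply Gram--Schmidt to $f_1,\ldots,f_d$. Whenever $f_j$ lies in the span of the vectors already produced, use in its place the first coordinate vector outside that span. This gives $E=(\omega_1,\ldots,\omega_d)$ with $f_j\in\mathrm{span}(\omega_1,\ldots,\omega_j)$. Given $\zeta$, the vector $\omega_j$ is a function of $Hf_1,\ldots,Hf_{j-1}$, and hence of $H\omega_1,\ldots,H\omega_{j-1}$. So Lemma \ref{lem:goe} applies conditionally on $\zeta$ and provides $G$ and $J$. Write
\[
f_j=\sqrt n\,E\beta_j,\qquad C\equiv(\beta_1,\ldots,\beta_d),\qquad\hat\Gamma\equiv C^\top C,\qquad Z\equiv\bar GC .
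\]
Then $\hat\Gamma_{ij}=f_i^\top f_j/n$, $\norm C\leq B'\equiv B\sqrt{d(1+K)}$, $z_j=\bar G\beta_j$ and $Z_x=C^\top\bar G_x$.

We work on the intersection of the following events.
\begin{itemize}
\item The conclusion of Lemma \ref{lem:lln} holds for all the families
\[
\Phi_x(\mathsf z,C)=(F_{i,x}F_{j,x})(C^\top\mathsf z),\qquad\mathsf z_iF_{j,x}(C^\top\mathsf z),\qquad\Psi_x(C^\top\mathsf z).
\]
\item $\nn J\leq\epsilon$. This fails with probability at most $2d^2\exp(-n\epsilon^2/(12d^2))$.
\item $\norm{\clip_T(\epsilon\zeta_j)}^2\leq4N\epsilon^2$ for all $j$. The squared entries lie in $[0,T^2]$ and have mean at most $3\epsilon^2$. By (F1), this fails with probability at most $2d\exp(-2N\epsilon^4/T^4)\leq2d\exp(-2n^{7/10})$.
\end{itemize}
The intersection has probability at least $1-\exp(-n^{2/3})$. Multiply the identity of Lemma \ref{lem:goe} by $\beta_j$ and replace $G$ by $\bar G$. Since $HE\beta_j=Mf_j$, we get
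\begin{equation}\label{eq:rep}
\nn{Mf_j-z_j-\sqrt n\,Ea_j}\leq3\epsilon\norm{\beta_j}\prec\epsilon,\qquad\text{where }a_j\equiv\bar G^\top f_j/n .
\end{equation}

\noindent(\textbf{Step 2}). Write $a\approx a'$ for $a-a'\prec\epsilon$. We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
\hat\Gamma_{ij}\approx\Gamma_{ij}\ \text{for }i\leq j,\qquad\norm{z_j}_\infty\leq B_0,\qquad\nn{\clip_T(\tilde z_j-z_j)}\prec\epsilon .
\end{equation}
Assume this for all indices below $j$. By \eqref{eq:lip}, $\nn{f_i-F_i(Z)}\prec\epsilon$ for $i\leq j$. For such $i$, the functions $F_{i,x}F_{j,x}$ and $\partial_iF_{j,x}$ involve only the first $j-1$ coordinates, on which $\hat\Gamma\approx\Gamma$. Their second derivatives are $\prec(1+\norm z)^c$. So (F3) gives
\begin{equation}\label{eq:interp}
\E_{\mathsf Z}\Pi(C^\top\mathsf Z)\approx\E\Pi(\mathfrak Z),\qquad\Pi\in\{F_{i,x}F_{j,x},\ \partial_iF_{j,x}\},
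\end{equation}
where $\E_{\mathsf Z}$ integrates over $\mathsf Z\sim\mathcal N(0,I_d)$ with $C$ held fixed. Lemma \ref{lem:lln} is uniform in $C$, so it applies to our random $C$, and
\[
\hat\Gamma_{ij}\approx\frac1nF_i(Z)^\top F_j(Z)\approx\frac1n\sum_x\E_{\mathsf Z}(F_{i,x}F_{j,x})(C^\top\mathsf Z)\approx\Gamma_{ij}.
\]
The last step uses \eqref{eq:interp} and \eqref{eq:Gamma}. In particular $\norm{\beta_j}^2=\hat\Gamma_{jj}\leq1+\norm\Gamma$, so $\norm{z_j}_\infty\leq R\sqrt d\,\norm{\beta_j}\leq B_0$. The same three approximations, with an integration by parts before the last one, give
\begin{align*}
a_j\approx\frac1n\bar G^\top F_j(Z)&\approx\frac1n\sum_x\E_{\mathsf Z}\,\mathsf ZF_{j,x}(C^\top\mathsf Z)\\
&=\sum_{i<j}\beta_i\cdot\frac1n\sum_x\E_{\mathsf Z}(\partial_iF_{j,x})(C^\top\mathsf Z)\approx\sum_{i<j}b_{ji}\beta_i .
\end{align*}
Thus $\nn{\sqrt n\,Ea_j-\sum_{i<j}b_{ji}f_i}\prec\epsilon$. By \eqref{eq:rep} and \eqref{eq:aux}, $\nn{\tilde z_j-z_j-\epsilon\zeta_j}\prec\epsilon$. Since $\clip_T$ is $1$-Lipschitz and $\nn{\clip_T(\epsilon\zeta_j)}\prec\epsilon$, this completes \eqref{eq:ind}.

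\smallskip
\noindent(\textbf{Step 3}). It remains to check (b). We have $n^{-1}\sum_x\Psi_x(Z_x)\approx n^{-1}\sum_x\E_{\mathsf Z}\Psi_x(\hat\Gamma^{1/2}\mathsf Z)$, because $C^\top\mathsf Z$ and $\hat\Gamma^{1/2}\mathsf Z$ have the same law. By \eqref{eq:ind} and (F4), $\hat\Gamma^{1/2}-\Gamma^{1/2}\prec\epsilon^{1/2}$. As $\Psi_x$ is regular, (b) follows.
\end{proof}

\subsection{General features}
Now let $H$ be as in \eqref{eq:H}. We use Lemma \ref{lem:swap} twice. It applies because $K\lambda\prec\epsilon^{-1}n^{-1/2}$.

\smallskip
\noindent(\textbf{Step 1}). We transfer Lemma \ref{lem:gauss}. Let $S$ be the set of $y\in\R^{N\times d}$ for which no $Z$ satisfies \eqref{eq:good} with $\tilde Z=\tilde Z(y)$, the implicit constants being those of Lemma \ref{lem:gauss}. The first two conditions confine $Z$ to a compact set, so $S$ is open. Let $H'$ be the GOE matrix obtained by making the $mn$ entries of $X$ Gaussian. Here $p=3$, and $mn(K\lambda)^3\prec n^{1/2}\epsilon^{-3}=n^{23/40}$. Therefore
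\[
\Prob(y(H)\in S)\leq\exp(n^{3/5})\cdot\exp(-n^{2/3}).
\]
So with high probability some $Z$ satisfies \eqref{eq:good}, and hence (a) and (b).

\smallskip
\noindent(\textbf{Step 2}). We remove the clipping. Fix $x\in[N]$, and now let $H'$ be $H$ with its $x$-th row and column set to zero. Then $y_{j,x}(H')=\epsilon\zeta_{j,x}$. Here $p=2$, and $N(K\lambda)^2\prec\epsilon^{-2}$. Therefore
\[
\Prob\big(\abs{y_{j,x}(H)}>T/2\big)\leq\exp(R^c\epsilon^{-2})\cdot2\exp(-\epsilon^{-3}/2)\leq2\exp(-\epsilon^{-3}/4).
\]
By a union bound, $\norm y_\infty\leq T/2$ with high probability. Then $\norm{\tilde Z-Z}_\infty\leq T/2+R^c\leq T$, so \eqref{eq:good} gives $\nn{\tilde Z-Z}\prec\epsilon$.

\smallskip
\noindent(\textbf{Step 3}). By \eqref{eq:aux}, the vector in (c) equals
\[
M\big(F_j(Z)-f_j\big)+(\tilde z_j-z_j)-\epsilon\zeta_j+\sum_{i<j}b_{ji}\big(f_i-F_i(Z)\big).
\]
With high probability, $\norm M_{\op}\prec1$ and $\norm{\zeta_j}_\infty\prec1$ for all $j$. So (c) follows from Step 2 and \eqref{eq:lip}. This proves Proposition \ref{prop:main}.\qed

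\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Subtracting constants does not change $\mathscr E$, so we assume $\psi_k(0)=\chi_\ell(0)=0$. The test functions are then regular and bounded by $\Lambda(1+\norm\cdot)^2$. Since $\log^c(en)$ is at most a constant times $n^{1/400}$, it suffices to prove
\begin{equation}\label{eq:goal}
\E\mathscr E^{\mathfrak r}\prec\epsilon^{\mathfrak r/2}=n^{-\mathfrak r/80}.
\end{equation}

\noindent(\textbf{Step 1}). We begin with a crude bound. Let $\kappa_s\equiv1+\nn{v^{(s)}}+\norm{W_{[2:L]}^{(s)}}$, so that $\kappa_0\prec1$. By \eqref{eq:rec} and Lemma \ref{lem:apriori}(1),
\[
\nn{u^{(s)}}+\nn{g^{(s)}}+\kappa_s\leq(\hat R\kappa_{s-1})^c,\quad s\in[1:t].
\]
Iterating and using Lemma \ref{lem:apriori}(3), we get $\mathscr E\leq\hat R^c$. Hence $\E\mathscr E^{2\mathfrak r}\prec1$ by \eqref{eq:Rhat}. This proves \eqref{eq:goal} when $n<R^{c_\ast}$. For large $n$, by Cauchy--Schwarz, it now suffices to show that $\mathscr E\prec\epsilon^{1/2}$ with high probability.

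\smallskip
\noindent(\textbf{Step 2}). We build an approximate solution of \eqref{eq:rec}. Let $d\equiv q(2t+1)$, and split a point of $\R^d$ into blocks of length $q$, in the order
\[
\mathfrak u^{(0)},\ \mathfrak u^{(1)},\ \mathfrak v^{(1)},\ \mathfrak u^{(2)},\ \mathfrak v^{(2)},\ \ldots,\ \mathfrak u^{(t)},\ \mathfrak v^{(t)} .
\]
As $j$ runs through a block, let $F_{j,x}$ run through the coordinates of the following map:
\[
\begin{array}{c|cc}
\text{block}&x=k\in[m]&x=m+\ell,\ \ell\in[n]\\\hline
\mathfrak u^{(s)}&0&\Delta_\ell^{(s-1)}\rule{0pt}{3ex}\\
\mathfrak v^{(s)}&-\Upsilon_k^{(s)}&0
\end{array}
\]
These maps depend only on earlier blocks, and are tame by Lemma \ref{lem:apriori}(3). Assemble $\mathfrak Z$ from $\mathfrak U$ and $\mathfrak V$, taken independent. Its covariance is $\prec1$ by the same lemma. The identity in \eqref{eq:Gamma} is \eqref{eq:covU} for two $\mathfrak u$-blocks and the definition of $\Sigma$ for two $\mathfrak v$-blocks. For blocks of different types both sides vanish. The only blocks of $(b_{ji})$ that can be non-zero are $\rho_{s-1,r}$ in position $(\mathfrak u^{(s)},\mathfrak v^{(r)})$ and $\tau_{s,r}$ in position $(\mathfrak v^{(s)},\mathfrak u^{(r)})$.

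Apply Proposition \ref{prop:main} with the following regular families, each extended by zero to the remaining indices $x$:
\[
\Psi_k=\psi_k\big(\mathfrak u_1^{(0)},\{\Theta_k^{(s)},\mathfrak u^{(s)}\}_{s\in[1:t]}\big),\qquad\Psi_{m+\ell}=\chi_\ell\big(\{\Delta_\ell^{(s)}\}_{s\in[0:t]}\big),
\]
and $\Psi_k=$ an entry of $\mathfrak M_{\alpha;k}(\Theta_k^{(s)},\mathfrak u^{(0)},V^{(s-1)})$, for $\alpha\in[2:L]$ and $s\in[1:t]$. We work on the event that $Z$ exists and $\hat R\prec1$, which has high probability. Define matrices by their rows:
\[
\bar u_k^{(s)}\equiv\Theta_k^{(s)}(Z_k),\qquad\bar g_k^{(s)}\equiv\Upsilon_k^{(s)}(Z_k),\qquad\bar v_\ell^{(s)}\equiv\Delta_\ell^{(s)}(Z_{m+\ell}).
\]
By (a), all these rows are $\prec1$. The first $m$ rows of (c) for the block $\mathfrak u^{(s)}$, together with (S1), give
\begin{equation}\label{eq:ubar}
\nn{A\bar v^{(s-1)}-\bar u^{(s)}}\prec\epsilon,\quad s\in[0:t].
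\end{equation}
The last $n$ rows of (c) for the block $\mathfrak v^{(s)}$, together with \eqref{eq:Delta}, give
\begin{equation}\label{eq:vbar}
\nn{\bar v^{(s-1)}-A^\top\bar g^{(s)}-\bar v^{(s)}}\prec\epsilon,\quad s\in[1:t].
\end{equation}
Finally, with $\bar\theta_k^{(s)}\equiv(\bar u_k^{(s)},\bar u_k^{(0)},V^{(s-1)})\prec1$, (b) and (S5) give
\begin{equation}\label{eq:Vbar}
V_\alpha^{(s-1)}-\frac{\eta_\alpha^{(s-1)}}m\sum_{k\in[m]}\mathfrak M_{\alpha;k}(\bar\theta_k^{(s)})-V_\alpha^{(s)}\prec\epsilon^{1/2},\quad s\in[1:t].
\end{equation}

\noindent(\textbf{Step 3}). We show by induction on $s\in[0:t]$ that
\begin{equation}\label{eq:close}
\nn{u^{(s)}-\bar u^{(s)}}+\nn{g^{(s)}-\bar g^{(s)}}+\nn{v^{(s)}-\bar v^{(s)}}+\norm{W_{[2:L]}^{(s)}-V^{(s)}}\prec\epsilon^{1/2},
\end{equation}
where $g^{(0)}\equiv\bar g^{(0)}\equiv0$. For $s=0$ this follows from \eqref{eq:ubar}, since $\bar v^{(-1)}=v^{(-1)}$, $\bar v^{(0)}=v^{(0)}$ and $V^{(0)}=W^{(0)}_{[2:L]}$.

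Assume \eqref{eq:close} up to $s-1$. The first term is bounded by \eqref{eq:ubar} and $\norm A_{\op}\prec1$. So $\theta_k^{(s)}\equiv(u_k^{(s)},u_k^{(0)},W_{[2:L]}^{(s-1)})$ satisfies
\[
\frac1m\sum_{k\in[m]}\norm{\theta_k^{(s)}-\bar\theta_k^{(s)}}^2\prec\epsilon .
\]
We have $u_k^{(0)}\prec1$ because $\hat R\prec1$, and $W_{[2:L]}^{(s-1)}\prec1$ by the induction hypothesis. Lemma \ref{lem:apriori}(2) and Cauchy--Schwarz therefore give
\[
\nn{g^{(s)}-\bar g^{(s)}}+\frac1m\sum_{k\in[m]}\big\lVert\mathfrak M_{\alpha;k}(\theta_k^{(s)})-\mathfrak M_{\alpha;k}(\bar\theta_k^{(s)})\big\rVert\prec\epsilon^{1/2}.
\]
Comparing \eqref{eq:rec} with \eqref{eq:vbar} and \eqref{eq:Vbar} now bounds the last two terms of \eqref{eq:close}.

\smallskip
\noindent(\textbf{Step 4}). For $s\in[1:t]$, put $\bar U^{(s-1)}\equiv\bar u^{(s)}+\sum_{r=1}^{s-1}\bar g^{(r)}\rho_{s-1,r}^\top$. By (S1), its $k$-th row is the block $\mathfrak u^{(s)}$ of $Z_k$. By \eqref{eq:close}, $\nn{U^{(s-1)}-\bar U^{(s-1)}}\prec\epsilon^{1/2}$.

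Let $\vartheta_k$ be the empirical argument of $\psi_k$ in $\mathscr E$, and let $\bar\vartheta_k\prec1$ be the same vector formed from $\bar u$ and $\bar U$. Then $m^{-1}\sum_k\norm{\vartheta_k-\bar\vartheta_k}^2\prec\epsilon$, and the pseudo-Lipschitz property gives
\[
\frac1m\sum_k\abs{\psi_k(\vartheta_k)-\psi_k(\bar\vartheta_k)}\prec\frac1m\sum_k\big(\norm{\vartheta_k-\bar\vartheta_k}+\norm{\vartheta_k-\bar\vartheta_k}^2\big)\prec\epsilon^{1/2}.
\]
Since $\psi_k(\bar\vartheta_k)=\Psi_k(Z_k)$ for the first family in Step 2, (b) shows that the first term of $\mathscr E$ is $\prec\epsilon^{1/2}$. The same argument with $\chi_\ell$, $v$ and $\bar v$ bounds the second term. The third is bounded by \eqref{eq:close}. Hence $\mathscr E\prec\epsilon^{1/2}$ with high probability, as Step 1 required.\qed

\appendix
\section{Common notation}\label{sec:notation}

We write $[a:b]=\{a,\ldots,b\}$ and $[b]=[1:b]$. Empty sums are zero. The norm $\norm\cdot$ is the Euclidean norm of all entries of a vector, matrix or tuple, $\norm\cdot_\infty$ is the largest absolute entry (the supremum, for a function), and $\norm\cdot_{\op}$ is the spectral norm. The sub-gaussian norm is $\norm h_{\psi_2}=\inf\{a>0:\E e^{h^2/a^2}\leq2\}$. A subscript $k$, $\ell$ or $x$ on a matrix selects a row, viewed as a column vector. The vector $e_1$ is the first coordinate vector of $\R^q$, and $\odot$ is the entrywise product. Activations act entrywise. For a vector-valued map, $\nabla$ is the Jacobian, with rows indexed by outputs. A function $\psi$ is $\Lambda$-pseudo-Lipschitz of order $2$ if $\abs{\psi(z)-\psi(z')}\leq\Lambda(1+\norm z+\norm{z'})\norm{z-z'}$ for all $z,z'$.

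\begin{thebibliography}{DMNS06}

\bibitem[Bha97]{Bha97} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[BHX25]{BHX25} Z. Bao, Q. Han and X. Xu. A leave-one-out approach to approximate message passing. \emph{Ann. Appl. Probab.} 35(4):2716--2766, 2025.

\bibitem[BLM13]{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[BLM15]{BLM15} M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.} 25(2):753--822, 2015.

\bibitem[BM11]{BM11} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57(2):764--785, 2011.

\bibitem[Bol14]{Bol14} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325(1):333--366, 2014.

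\bibitem[CL21]{CL21} W.-K. Chen and W.-K. Lam. Universality of approximate message passing algorithms. \emph{Electron. J. Probab.} 26, 2021.

\bibitem[CMW20]{CMW20} M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. In \emph{Conference on Learning Theory}, 1078--1141, 2020.

\bibitem[DGPZ26]{DGPZ26} Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborov\'a. Rigorous asymptotics for first-order algorithms through the dynamical cavity method. arXiv:2603.14573, 2026.

\bibitem[DLZ21]{DLZ21} A. Dembo, E. Lubetzky and O. Zeitouni. Universality for Langevin-like spin glass dynamics. \emph{Ann. Appl. Probab.} 31(6), 2021. arXiv:1911.08001.

\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography}, 265--284, 2006.

\bibitem[Han25]{Han25} Q. Han. Entrywise dynamics and universality of general first order methods. \emph{Ann. Statist.} 53(4):1783--1807, 2025. arXiv:2406.19061.

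\bibitem[HI25]{HI25} Q. Han and M. Imaizumi. Precise gradient descent training dynamics for finite-width multi-layer neural networks. arXiv:2505.04898, 2025.

\bibitem[JM13]{JM13} A. Javanmard and A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. \emph{Inf. Inference} 2(2):115--144, 2013.

\bibitem[LW22]{LW22} G. Li and Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313, 2022.

\bibitem[Ree25]{Ree25} G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
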